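\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsfonts,amsmath}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\TF}{\mathcal{F}}
\newcommand{\op}{\mathcal{H}}
\newcommand{\Wd}{\mathcal{W}}
\newcommand{\KK}{\mathcal{K}_{\infty}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\diam}{\operatorname{diam}}

\title{\LARGE \bf Compositional Verification of Initial-State Opacity for Switched Systems with Generic Threshold Couplings under a Sharp Dwell-Time Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

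\begin{document}
\maketitle

\begin{abstract}
We study approximate initial-state opacity for networks of discrete-time switched systems with bounded state sets. The subsystems are coupled by analog links and by comparators, which test Lipschitz functions of the state against thresholds. Liu, Swikir, and Zamani obtained opacity-preserving finite abstractions when there are no comparators and every cycle satisfies a small-gain condition. We keep their incremental stability and small-gain hypotheses for the analog part only, and impose no gain condition on cycles through a comparator. Suppose that the analog part contracts at an exponential rate $\lambda$ and that the switching logic branches at a rate $\beta$ with $\lambda\beta<1$, which for free switching is a dwell-time condition. We prove that networks of finite local models then preserve opacity in both directions, at every positive precision, as soon as each threshold avoids a set of Hausdorff dimension at most $\ln\beta/\ln(1/\lambda)<1$. Examples show that neither this dimension bound nor the constant $1$ in the condition $\lambda\beta<1$ can be improved, for any dwell time.
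\end{abstract}

\section{Introduction}
Cyber-physical systems send measurements over channels that outsiders may read, and these measurements can betray facts that were meant to stay private. \emph{Opacity} requires that every observation of a secret behavior also have a non-secret explanation. The notion comes from the analysis of security protocols \cite{mazare} and has a large literature for finite automata \cite{lafortune}. Its approximate version \cite{yin} allows for an intruder with limited precision. It can be verified for a continuous-space system by passing to a finite abstraction, also called a symbolic model.

For networks of switched systems, Liu, Swikir, and Zamani \cite{source,long} build such an abstraction from models of the subsystems. Their main result \cite[Theorem 20]{source} provides suitable local quantization parameters if the modes are incrementally input-to-state stable ($\delta$-ISS), switching obeys a dwell time, and every cycle of the network satisfies a small-gain condition. Similar hypotheses underlie compositional models for other notions of opacity \cite{liuzamani}, for controller synthesis \cite{swikir}, and for infinite networks \cite{infinite}. Other work treats stochastic systems \cite{stochastic}, or replaces abstractions by barrier certificates, whose existence is a sufficient condition \cite{barrier}.

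The hypotheses of \cite{source} exclude relays, quantized channels, and state-dependent switching. These elements are discontinuous, so they have no gain of class $\KK$, and a loop closed through one of them can be multistable. Exact finite bisimulations for stable switched linear systems with polytopic observations are given in \cite{gol}, where all trajectories approach one equilibrium. Discontinuous feedback is also studied in the theory of piecewise contractions. Such maps of an interval are asymptotically periodic for almost all discontinuity points \cite{npr}, and for injective branches the exceptional translates of these points form a set of dimension zero \cite{gaivao}. Generic results in higher dimensions appear in \cite{gp,jl}. These results concern deterministic maps, whereas opacity quantifies over all switching signals.

In this paper, we extend \cite[Theorem 20]{source} to networks that contain comparators. The $\delta$-ISS and small-gain hypotheses are imposed only with the comparator outputs held fixed. If comparators are present, we also assume that the analog part contracts at an exponential rate $\lambda$ and that $\lambda\beta<1$, where $\beta$ is the branching rate of the switching logic. Theorem \ref{main} then gives compositional abstractions of every precision whenever the thresholds avoid a set of dimension at most $\ln\beta/\ln(1/\lambda)$. The local models are grid models enlarged by a finite transient, whose length is $O(\ln(1/\zeta))$ outside a set of thresholds of measure $\zeta$. They can refute opacity as well as certify it. Without comparators no additional hypothesis is needed, and the result of \cite{source} is recovered. Theorem \ref{sharp} shows that the dimension bound is attained, and that for $\lambda\beta>1$ finite abstractions can fail to exist on a set of thresholds of positive measure.

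Several ideas are borrowed. Isolated thresholds, and the counting argument in Theorem \ref{sharp}, follow Rabin's treatment of cut-points \cite{rabin}. A finite transient is treated exactly in \cite{gol}. Covering bad thresholds by the itineraries of nearby parameters is the method of \cite{gaivao}. To count these itineraries in any dimension and without injectivity, we prove Lemma \ref{sparse}. Its statement is related to the small boundary property \cite{lw}, and its proof is a decrement argument in the spirit of \cite{tao}.

\section{Notation and Preliminaries}
\emph{Notation}: We write $\N$ for the non-negative integers, $[a;b]$ for integer intervals, and $\Vert\cdot\Vert$ for the infinity norm. A maximum over the empty set is $0$. The class $\KK$ consists of the increasing homeomorphisms of $\R_{\ge0}$, and $\mathcal I_d$ is the identity. A \emph{box} is a product of bounded intervals of positive length, closed or not. For $S\subseteq\R^n$, let $[S]_\eta=S\cap\eta\mathbb Z^n$. An \emph{$\eta$-net} of $S$ is a finite subset of $S$ that has a point within distance $\eta$ of each point of $S$.

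For $Z\subseteq\R$ and $s>0$, let $\Lambda^s(Z)$ be the infimum of $\sum_l|J_l|^s$ over all countable covers of $Z$ by intervals $J_l$. This set function is countably subadditive, and $\Lambda^1$ is Lebesgue outer measure. The Hausdorff dimension of $Z$ is $\dim Z=\inf\{s:\Lambda^s(Z)=0\}$.

\subsection{Discrete-Time Switched Systems}
Fix the number $m\in\N$ of comparators, and let $\B=\{0,1\}^m$ be the set of their joint outputs.

\begin{definition}\label{dtss}
A discrete-time switched system (dt-SS) $\Sigma_i$ consists of:
\begin{itemize}
\item a bounded state set $\X_i\subseteq\R^{n_i}$, with initial and secret subsets $\X_{0_i}$ and $\X_{s_i}$;
\item a bounded set $\W_i$ of internal input vectors and a vector-valued output map $h_i$ on $\X_i$;
\item a finite set $Q_i$ of logical states, an initial subset $Q_{0_i}$, and nonempty successor sets $\Delta_i(q,b)\subseteq Q_i$ for $q\in Q_i$ and $b\in\B$;
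\item a map $f_i:Q_i\times\B\times\X_i\times\W_i\to\X_i$.
\end{itemize}
It evolves by $x_i^+=f_i(q_i,b,x_i,w_i)$ and $q_i^+\in\Delta_i(q_i,b)$. A number $\beta_i\ge1$ is a \emph{branching rate} of $\Sigma_i$ if there is $v_i:Q_i\to\R_{>0}$ with
\begin{equation}\label{branch}
\sum_{q^+\in\Delta_i(q,b)}v_i(q^+)\le\beta_iv_i(q)\quad\text{for all }q,b.
\end{equation}
\end{definition}

A deterministic logic, such as a relay with hysteresis, has branching rate $1$. The logic of \cite{source} is \emph{free switching} in a finite mode set $P_i$ with dwell time $k_d\ge1$. There $Q_i=P_i\times[0;k_d-1]$ and $Q_{0_i}=P_i\times\{0\}$. For $l<k_d-1$ the only successor of $(p,l)$ is $(p,l+1)$. The successors of $(p,k_d-1)$ are itself and all $(p',0)$ with $p'\ne p$. The choice $v_i(p,l)=\beta_i^l$ shows that the root $\beta_i\ge1$ of
\begin{equation}\label{root}
\beta_i^{k_d-1}(\beta_i-1)=\card(P_i)-1
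\end{equation}
is a branching rate.

\subsection{Networks of Systems}
Consider $N$ dt-SS whose outputs are partitioned as $h_i=[h_{i1};\ldots;h_{iN}]$, where $h_{ii}$ is the external output. Subsystem $i$ has a set $\mathcal N_i\subseteq[1;N]\setminus\{i\}$ of \emph{analog neighbors}, with $\W_i=\prod_{j\in\mathcal N_i}\W_{ij}$ and $h_{ji}(\X_j)\subseteq\W_{ij}$. We denote by $\X,\X_0,\X_s,Q,Q_0$, and $\Delta(q,b)$ the products of the local sets. We put $\beta=\prod_i\beta_i$ and $v(q)=\prod_iv_i(q_i)$, so that \eqref{branch} also holds without the index $i$.

\begin{definition}\label{net}
Let $g_1,\ldots,g_m:\X\to\R$ have a common Lipschitz constant $L_g>0$, and let $\theta\in\R^m$. The network $\Sigma_\theta$ is obtained by setting $w_{ij}=h_{ji}(x_j)$ for $j\in\mathcal N_i$ and $b=b_\theta(x)$, where the $k$-th entry of $b_\theta(x)$ is $1$ if and only if $g_k(x)\ge\theta_k$.
\end{definition}

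For example, a channel that sends a finitely quantized output of $\Sigma_j$ to $\Sigma_i$ is a bank of comparators. It does not make $j$ an analog neighbor of $i$.

A \emph{letter} is a pair $a=(q,b)\in Q\times\B$, and $A$ is the number of letters. Each letter defines a map $F_a:\X\to\X$ with components $f_i(q_i,b,x_i,w_i)$, where $w_{ij}=h_{ji}(x_j)$. Here $b$ is prescribed and need not equal $b_\theta(x)$. For words $\sigma$ of letters, put $F_{\sigma a}=F_a\circ F_\sigma$, starting from the identity for the empty word. The length of $\sigma$ is $|\sigma|$, and its prefix of length $t$ is $\sigma|t$.

We say that $q$ \emph{follows} $\sigma$ if $\sigma$ is empty or if $q\in\Delta(a)$ for the last letter $a$ of $\sigma$. A word $\sigma=(q^0,b^0)\cdots(q^{n-1},b^{n-1})$ is \emph{admissible} if each $q^t$ follows $\sigma|t$. Let $\Wd_n$ be the set of admissible words of length $n$. Any block of consecutive letters of an admissible word is admissible.

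\subsection{Transition Systems}
The network defines the transition system $T(\Sigma_\theta)=(X,X_0,X_s,\TF,\op)$ with $X=\X\times Q$, $X_0=\X_0\times Q_0$, $X_s=\X_s\times Q$, and
\begin{align}
\TF(x,q)&=\{F_a(x)\}\times\Delta(a),\quad a=(q,b_\theta(x)),\label{trans}\\
\op(x,q)&=[h_{11}(x_1);\ldots;h_{NN}(x_N)].\label{out}
\end{align}
A \emph{run} is a finite sequence $z^0,\ldots,z^n$ with $z^{t+1}\in\TF(z^t)$. We omit the external input of \cite{source}, since it always equals the current mode.

\section{Opacity-preserving Simulation Relations}
The next two definitions are taken from \cite{yin}.

\begin{definition}
A transition system is \emph{$\delta$-approximate initial-state opaque}, or $\delta$-opaque, if each run $z^0,\ldots,z^n$ with $z^0\in X_0\cap X_s$ is matched by a run $\bar z^0,\ldots,\bar z^n$ with $\bar z^0\in X_0\setminus X_s$ and $\Vert\op(z^t)-\op(\bar z^t)\Vert\le\delta$ for all $t$.
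\end{definition}

\begin{definition}\label{rel}
A set $R\subseteq X\times\hat X$ is an \emph{$\hat\varepsilon$-InitSOP simulation relation} from $(X,X_0,X_s,\TF,\op)$ to $(\hat X,\hat X_0,\hat X_s,\hat\TF,\hat\op)$ if:
\begin{enumerate}
\item every state of $X_0\cap X_s$ is related to a state of $\hat X_0\cap\hat X_s$, and every state of $\hat X_0\setminus\hat X_s$ is related to a state of $X_0\setminus X_s$;
\item $\Vert\op(z)-\hat\op(\hat z)\Vert\le\hat\varepsilon$ for all $(z,\hat z)\in R$;
\item for all $(z,\hat z)\in R$, every successor of $z$ is related to a successor of $\hat z$, and conversely.
\end{enumerate}
\end{definition}

We call a finite system an \emph{$\hat\varepsilon$-abstraction} of $T(\Sigma_\theta)$ if the two are linked by a relation $R$ such that both $R$ and $R^{-1}$ are $\hat\varepsilon$-InitSOP simulation relations. The following result of \cite{yin} then applies in both directions.

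\begin{proposition}\label{transfer}
If there is an $\hat\varepsilon$-InitSOP simulation relation from one system to a second, and the second is $\delta$-opaque, then the first is $(\delta+2\hat\varepsilon)$-opaque.
\end{proposition}

Nothing is lost by using relations in place of the simulation functions of \cite{source}. For $\hat\varepsilon>0$, the function equal to $\Vert\op(z)-\hat\op(\hat z)\Vert$ on $R$, and to this quantity plus $2\hat\varepsilon$ off $R$, is such a simulation function.

\section{Compositionality Result}
This section gives a criterion under which a network of finite local models is an $\hat\varepsilon$-abstraction. Section \ref{construction} shows when the criterion can be met.

\subsection{Local Quantization Parameters}
\begin{assumption}\label{iss}
For each $i$ there are $V_i:Q_i\times\X_i\times\X_i\to\R_{\ge0}$, functions $\underline\alpha_i,\overline\alpha_i,\alpha_i,\rho_i,\hat\gamma_i\in\KK$, and $\kappa_i\in(0,1)$ such that, for all arguments and all $q^+\in\Delta_i(q,b)$,
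\begin{align}
&\underline\alpha_i(\Vert x-x'\Vert)\le V_i(q,x,x')\le\overline\alpha_i(\Vert x-x'\Vert),\label{v1}\\
&\alpha_i(\Vert h_i(x)-h_i(x')\Vert)\le V_i(q,x,x'),\label{v2}\\
&V_i(q^+,f_i(q,b,x,w),f_i(q,b,x',w'))\nonumber\\
&\qquad\le\kappa_iV_i(q,x,x')+\rho_i(\Vert w-w'\Vert),\label{v3}\\
&V_i(q,x,x'')\le V_i(q,x,x')+\hat\gamma_i(\Vert x'-x''\Vert).\label{v4}
\end{align}
\end{assumption}

The same $b$ appears in both copies of $f_i$ in \eqref{v3}, so the effect of the comparators may be arbitrarily strong. By \eqref{v1}--\eqref{v3}, every $F_a$ is continuous.

\begin{remark}\label{old}
The local hypotheses of \cite{source} imply Assumption \ref{iss}. They provide a $\KK$ modulus of continuity for the output map and, for each mode $p$, a function $V_p$ satisfying \eqref{v1}, \eqref{v3}, and \eqref{v4} for that mode, with data $\kappa_p,\rho_p,\gamma_p$. They also provide $\mu\ge1$ and $\epsilon>1$ such that $V_{p'}\le\mu V_p$ and $\mu\le\kappa_p^{-(k_0-1)/\epsilon}$ for all $p,p'$, where $k_0$ is the dwell time. For any $k_d\ge k_0$, use the counter weights of \cite{gpt,source} in the form
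\[
V((p,l),x,x')=\kappa_p^{-\min\{l,k_0-1\}/\epsilon}\,V_p(x,x').
\]
Then $V(q^+,\cdot,\cdot)\le\kappa_p^{-1/\epsilon}V(q,\cdot,\cdot)$ for each successor $q^+$ of $q=(p,l)$. Hence Assumption \ref{iss} holds with $\kappa=\max_p\kappa_p^{1-1/\epsilon}$, $\rho=\max_p\kappa_p^{-k_0/\epsilon}\rho_p$, and $\hat\gamma=\max_p\kappa_p^{-k_0/\epsilon}\gamma_p$. These are the data of \cite{source} for dwell time $k_0$, and they do not depend on $k_d$.
\end{remark}

\begin{assumption}\label{sg}
Put $\gamma_{ij}=(1-\kappa_i)^{-1}\rho_i\circ\alpha_j^{-1}$ for $j\in\mathcal N_i$. For every simple cycle $i_1,\ldots,i_l,i_1$ of analog neighbors,
\[
\gamma_{i_1i_2}\circ\cdots\circ\gamma_{i_li_1}<\mathcal I_d\quad\text{on }\R_{>0}.
\]
\end{assumption}

The next lemma is \cite[Theorem 20]{source} in our notation. We include a short proof by a standard small-gain construction, cf. \cite{drw}.

\begin{lemma}\label{param}
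Under Assumptions \ref{iss} and \ref{sg}, for every \emph{accuracy} $e>0$ there are $\varepsilon_i,\eta_i,\phi>0$ such that, for all $i$,
\begin{align}
&\overline\alpha_i(\eta_i)\le\varepsilon_i\le\min\{\underline\alpha_i(e),\alpha_i(e)\},\label{p1}\\
&\kappa_i\varepsilon_i+\rho_i\Big(\max_{j\in\mathcal N_i}\alpha_j^{-1}(\varepsilon_j)+\phi\Big)+\hat\gamma_i(\eta_i)\le\varepsilon_i.\label{p2}
\end{align}
\end{lemma}
\begin{proof}
For $c\in[1,2]$ and a walk $\pi$ along analog neighbors, let $\gamma^c_\pi$ be the composition of the functions $c\gamma_{ij}$ along $\pi$. A walk with one vertex gives $\mathcal I_d$. For $y>0$, let $\varepsilon_i$ be the maximum of $\gamma^c_\pi(y)$ over the simple paths $\pi$ that start at $i$. Fix $y$ so small that the upper bound on $\varepsilon_i$ in \eqref{p1} holds for $c=2$, and hence for all $c$.

For $c=1$ we have $\gamma^c_{\pi'}(\gamma^c_\pi(y))<\gamma^c_\pi(y)$ for every simple cycle $\pi'$ and simple path $\pi$. Fix $c>1$ for which these finitely many inequalities persist. Let $j\in\mathcal N_i$, and prepend $i$ to a path attaining $\varepsilon_j$. The result is either a simple path from $i$, or a simple cycle followed by a simple path from $i$. In both cases $c\gamma_{ij}(\varepsilon_j)\le\varepsilon_i$. So \eqref{p2} is strict for $\phi=\eta_i=0$, and small positive $\phi,\eta_i$ satisfy all requirements.
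\end{proof}

\subsection{Local Symbolic Models}
A rounding error, however small, can flip a comparator. We therefore let the local models compute without error during a finite transient.

\begin{definition}\label{model}
Take parameters from Lemma \ref{param}, a \emph{horizon} $\tau\in\N$, and finite sets $\hat\X_{0_i}\subseteq\X_{0_i}$ with product $\hat\X_0$. Let $D_i$ be the set of $i$-th components of the points $F_\sigma(\hat x)$, where $\hat x\in\hat\X_0$ and $\sigma$ is admissible with $|\sigma|<\tau$. The \emph{local symbolic model} $\hat\Sigma_i$ has the logic and output map of $\Sigma_i$, and:
\begin{itemize}
\item the state set $\hat\X_i$, which is the union of $\hat\X_{0_i}$, $D_i$, and an $\eta_i$-net of $\X_i$;
\item the initial set $\hat\X_{0_i}$ and the secret set $\hat\X_i\cap\X_{s_i}$;
\item the input sets $\hat\W_{ij}$, each the union of $h_{ji}(D_j)$ and a $\phi$-net of $\W_{ij}$;
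\item the update map $f_i$ followed by rounding to a nearest point of $\hat\X_i$.
\end{itemize}
In the network $\hat\Sigma_\theta$, the input $\hat w_{ij}$ is a point of $\hat\W_{ij}$ nearest to $h_{ji}(\hat x_j)$, and the comparators read $\hat x$. Ties are broken by a fixed rule. This defines maps $\hat F_a$ and $\hat F_\sigma$ on $\hat\X=\prod_i\hat\X_i$, and a finite system $T(\hat\Sigma_\theta)$ as in \eqref{trans}--\eqref{out}.
\end{definition}

For finite unions of boxes, the nets can be uniform grids. The set $D_i$ depends only on subsystems at analog distance less than $\tau$ from $i$. Rounding fixes the points of $D_i$ and $h_{ji}(D_j)$, so induction on the admissible word $\sigma$ gives
\begin{equation}\label{exact}
\hat F_\sigma(\hat x)=F_\sigma(\hat x)\quad\text{if }\hat x\in\hat\X_0\text{ and }|\sigma|<\tau.
\end{equation}

\begin{lemma}\label{track}
Let $x\in\X$ and $\hat x\in\hat\X$ satisfy $\Vert x_i-\hat x_i\Vert\le\eta_i$ for all $i$. For every admissible $\sigma$, the states $F_\sigma(x)$ and $\hat F_\sigma(\hat x)$ differ by at most $e$, and so do their outputs.
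\end{lemma}
\begin{proof}
We show that $V_i(q_i,F_\sigma(x)_i,\hat F_\sigma(\hat x)_i)\le\varepsilon_i$ for all $i$ and all $q$ that follow $\sigma$. The lemma then results from \eqref{v1}, \eqref{v2}, and \eqref{p1}. For the empty word, use \eqref{v1} and \eqref{p1}. If the bound holds for $\sigma$ and $q$, then \eqref{v2} gives $\Vert w_{ij}-\hat w_{ij}\Vert\le\alpha_j^{-1}(\varepsilon_j)+\phi$. By \eqref{v3}, \eqref{v4}, and \eqref{p2}, the bound holds for the word $\sigma(q,b)$ and every $q^+\in\Delta(q,b)$.
\end{proof}

\subsection{Compositional Construction of the Relation}
It remains to make the two networks produce the same comparator outputs. One property ensures this before time $\tau$, and another from time $\tau$ on.

\begin{definition}\label{faithful}
A point $\hat x\in\hat\X_0$ is a \emph{proxy} of $x\in\X_0$ if $\Vert x_i-\hat x_i\Vert\le\eta_i$ for all $i$, both or neither of $x,\hat x$ lie in $\X_s$, and $b_\theta(F_\sigma(x))=b_\theta(F_\sigma(\hat x))$ for all admissible $\sigma$ with $|\sigma|<\tau$. The sets $\hat\X_{0_i}$ are \emph{faithful} if every $x\in\X_0$ has a proxy.
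\end{definition}

\begin{definition}\label{isolated}
Let $U\subseteq\R^m$. An admissible word $\sigma$ with letters $(q^t,b^t)$ is a \emph{$U$-itinerary} of $x\in\X$ if, for each $t<|\sigma|$, there is $\theta'\in U$ with $b^t=b_{\theta'}(F_{\sigma|t}(x))$. For $U=\{\theta':\Vert\theta'-\theta\Vert\le r\}$ we speak of an \emph{$r$-itinerary}. For $r>0$, the vector $\theta$ is \emph{$(\tau,r)$-isolated} if
\begin{equation}\label{margin}
|g_k(F_\sigma(x))-\theta_k|>r\quad\text{for all }k\in[1;m],
\end{equation}
for every $x\in\X$ and every $r$-itinerary $\sigma$ of $x$ of length $\tau$. It is \emph{isolated} if this holds for some $\tau$ and $r$.
\end{definition}

Applying \eqref{margin} to the last $\tau$ letters extends it to all $r$-itineraries with $|\sigma|\ge\tau$. Isolation is an open property, because every vector within $r/2$ of a $(\tau,r)$-isolated one is $(\tau,r/2)$-isolated. For $m=0$ it holds vacuously with $\tau=0$.

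\begin{theorem}\label{comp}
Let Assumptions \ref{iss} and \ref{sg} hold, let $\theta$ be $(\tau,r)$-isolated, and let $\hat\varepsilon>0$. Build the local models with horizon $\tau$, accuracy $e\le\min\{\hat\varepsilon,r/L_g\}$, and faithful initial sets. Then $T(\hat\Sigma_\theta)$ is an $\hat\varepsilon$-abstraction of $T(\Sigma_\theta)$.
\end{theorem}
\begin{proof}
Let $R$ consist of all pairs
\[
\big((F_\sigma(x),q),(\hat F_\sigma(\hat x),q)\big),
\]
where $\hat x$ is a proxy of $x\in\X_0$, $\sigma$ is a $0$-itinerary of $x$, and $q$ follows $\sigma$. Every $x\in\X_0$ has a proxy with the same secrecy status, and every $\hat x\in\hat\X_0$ is its own proxy. Taking $\sigma$ empty gives condition 1 of Definition \ref{rel} for both $R$ and $R^{-1}$. Condition 2 follows from Lemma \ref{track}.

For a pair in $R$, we claim that $b_\theta(F_\sigma(x))=b_\theta(\hat F_\sigma(\hat x))$. If $|\sigma|<\tau$, this follows from \eqref{exact} and Definition \ref{faithful}. If $|\sigma|\ge\tau$, the values of $g_k$ at the two states differ by at most $L_ge\le r$, so \eqref{margin} puts them on the same side of $\theta_k$.

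Let $b$ be this common vector. The successors of both states are indexed by $q^+\in\Delta(q,b)$. Successors with the same $q^+$ are related through the $0$-itinerary $\sigma(q,b)$. This proves condition 3.
\end{proof}

Isolation can be certified on the finite network. Define it for $\hat\Sigma_\theta$ by using $\hat\X$ and $\hat F_\sigma$ in Definition \ref{isolated}.

\begin{proposition}\label{test}
Take any local models of accuracy $e\le r/L_g$, faithful or not. If $\theta$ is $(\tau,3r)$-isolated for $\Sigma_\theta$, then it is $(\tau,2r)$-isolated for $\hat\Sigma_\theta$. The latter implies that it is $(\tau,r)$-isolated for $\Sigma_\theta$.
\end{proposition}
\begin{proof}
Every $x\in\X$ and every $\hat x\in\hat\X$ belongs to a pair as in Lemma \ref{track}. Along a common word, the values of $g_k$ for such a pair differ by at most $r$. Shifting $\theta'$ by these differences turns an $r'$-itinerary of either point into an $(r'+r)$-itinerary of the other. Transferring \eqref{margin} back loses at most $r$. Apply this with $r'=2r$ and with $r'=r$.
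\end{proof}

Running this finite test for $\tau=1,2,\ldots$ with $r=1/\tau$ therefore succeeds at some stage if and only if $\theta$ is isolated.

\section{Construction of Symbolic Models}\label{construction}
We now supply the two ingredients of Theorem \ref{comp}. Assumptions \ref{iss} and \ref{sg} are in force throughout.

\subsection{Choice of the Initial Sets}
\begin{lemma}\label{sample}
Faithful initial sets exist for all $\theta$, $\tau$, and $\eta_i>0$. Suppose in addition that all sets $\X_{0_i}\cap\X_{s_i}$ and $\X_{0_i}\setminus\X_{s_i}$ are finite unions of boxes. Then, for almost every $\theta$ and all $\tau,\eta_i$, the grids $[\X_{0_i}]_{\eta_0}$ are faithful for all sufficiently small $\eta_0>0$.
\end{lemma}
\begin{proof}
For each $l\ge1$, fix a finite cover of $\X_0$ by pieces of diameter at most $1/l$, each contained in $\X_0\cap\X_s$ or in $\X_0\setminus\X_s$. Under the additional hypothesis, take the pieces to be boxes. A \emph{pattern} assigns a vector $b^\sigma\in\B$ to each admissible $\sigma$ with $|\sigma|<\tau$. A piece $S$ and a pattern determine the \emph{cell}
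\[
\{x\in S: b_\theta(F_\sigma(x))=b^\sigma\text{ for all such }\sigma\}.
\]
If $1/l\le\min_i\eta_i$, the initial sets are faithful as soon as $\hat\X_0$ meets each nonempty cell. There are finitely many cells. Choose a point in each nonempty one, and let $\hat\X_{0_i}$ consist of the $i$-th components of these points.

For the second claim, fix a box $S$ and a pattern. The cell is defined by finitely many inequalities of the forms $g_k(F_\sigma(x))\ge\theta_k$ and $g_k(F_\sigma(x))<\theta_k$. Let $\Theta$ be the set of $\theta$ for which they have a solution in $S$. Let $\Theta^\circ$ be the set for which some solution makes all of them strict. Then $\Theta^\circ$ is open, and $\Theta$ is the projection of a countable union of compact sets. So $\Theta\setminus\Theta^\circ$ is a Borel set.

Write $\mathbf 1=[1;\ldots;1]$. If $\theta\in\Theta$, then $\theta-y\mathbf 1\in\Theta^\circ$ for all small $y>0$. On a line parallel to $\mathbf 1$, each point of $\Theta\setminus\Theta^\circ$ is thus the right endpoint of an open interval free of such points. These intervals are disjoint, so there are countably many. By Fubini's theorem, $\Theta\setminus\Theta^\circ$ is null.

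Discard these null sets for all $l$, $S$, $\tau$, and all patterns. For every remaining $\theta$, each nonempty cell contains a nonempty relatively open subset of a box. It therefore meets every sufficiently fine grid.
\end{proof}

\subsection{Choice of the Horizon}
In this subsection $m\ge1$. Fix a compact interval $I$ containing all sets $g_k(\X)$. A comparator whose threshold lies outside $I$ is constant, so we consider $\theta\in I^m$.

\begin{assumption}\label{rate}
There are $C_0>0$ and $\lambda\in(0,1)$ with $\lambda\beta<1$ such that
\begin{equation}\label{contr}
\diam F_\sigma(\X)\le C_0\lambda^{|\sigma|}\quad\text{for all admissible }\sigma.
\end{equation}
\end{assumption}

We write $d=\ln\beta/\ln(1/\lambda)$, so that $\lambda\beta<1$ means $d<1$. The rate $\lambda$ can be computed from local data.

\begin{proposition}\label{linear}
Suppose that the gains $\gamma_{ij}$ are linear and that $\underline\alpha_i(y)\ge cy^\omega$ for some $c,\omega>0$. Take $\varepsilon_i>0$ with $\gamma_{ij}(\varepsilon_j)<\varepsilon_i$ for $j\in\mathcal N_i$, for instance from Lemma \ref{param}. Then \eqref{contr} holds with $\lambda=\lambda_0^{1/\omega}$, where
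\[
\lambda_0=\max_i\Big\{\kappa_i+(1-\kappa_i)\max_{j\in\mathcal N_i}\frac{\gamma_{ij}(\varepsilon_j)}{\varepsilon_i}\Big\}<1.
\]
\end{proposition}
\begin{proof}
Follow two states along one admissible word, and put $V=\max_iV_i/\varepsilon_i$. By \eqref{v2} and \eqref{v3},
\[
V_i^+\le\kappa_i\varepsilon_iV+(1-\kappa_i)\max_{j\in\mathcal N_i}\gamma_{ij}(\varepsilon_jV)\le\lambda_0\varepsilon_iV.
\]
Hence $V^+\le\lambda_0V$. Now use \eqref{v1} and the boundedness of $\X$.
\end{proof}

\begin{remark}\label{dwell}
Suppose that $N_f$ subsystems switch freely among at most $\bar p$ modes each, and that the others have deterministic logic. If $N_f=0$, then $\beta=1$ and $\lambda\beta<1$ is automatic. Otherwise, by \eqref{root}, it holds whenever
\begin{equation}\label{kd}
\lambda^{-(k_d-1)/N_f}\big(\lambda^{-1/N_f}-1\big)>\bar p-1.
\end{equation}
With the data of Remark \ref{old}, the rate in Proposition \ref{linear} does not depend on $k_d$. So \eqref{kd} holds for all sufficiently long dwell times.
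\end{remark}

For admissible $\sigma$, let $K_k(\sigma)\subseteq I$ be the smallest closed interval containing $g_k(F_\sigma(\X))$. With $C_1=L_gC_0$, we have
\begin{equation}\label{K}
|K_k(\sigma)|\le C_1\lambda^{|\sigma|},\qquad K_k(\sigma\sigma')\subseteq K_k(\sigma').
\end{equation}
For an interval $J$, let $\nu_J(\sigma)$ be the number of times $t\in[0;|\sigma|-1]$ at which $K_k(\sigma|t)$ meets $J$ for some $k$. This number is monotone in $J$. By \eqref{K},
\begin{equation}\label{sub}
\nu_J(\sigma\sigma')\le\nu_J(\sigma)+\nu_J(\sigma').
\end{equation}
A \emph{dyadic interval of order $n$} has the form $[j2^{-n},(j+1)2^{-n})$ with $j\in\mathbb Z$. At most $C_22^n$ of them meet $I$, where $C_2=|I|+2$. Below, $C$ denotes constants that may change from line to line but do not depend on $n$ or $\tau$.

The first lemma says that, for most levels, no word comes near the level often. It uses \eqref{contr} but not the inequality $\lambda\beta<1$.

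\begin{lemma}\label{sparse}
For all $s,\xi\in(0,1]$ there are integers $L,M\ge1$ and sets $E_n\subseteq\R$, $n\ge1$, with $\Lambda^s(E_n)\le C2^{-n}$ and the following property. If a dyadic interval $J$ of order $Mn$ contains a point outside $E_n$, then every admissible $\sigma$ satisfies
\begin{equation}\label{few}
\nu_J(\sigma)\le\xi|\sigma|+LMn.
\end{equation}
\end{lemma}
\begin{proof}
Choose positive integers $u,L_0,\ell$ with
\[
u\xi\ge\log_2A+2,\qquad\lambda^{L_0}\le1/2,\qquad\ell s\ge4.
\]
Put $L=uL_0$ and $B=L(\log_2A+1)+1$.

\emph{Step 1: a monotone potential.} For a dyadic interval $J$ of order $n\ge1$, define
\begin{equation}\label{pot}
\Pi(J)=\frac1n\log_2\sum_{\sigma\in\Wd_{Ln}}2^{u\nu_J(\sigma)}.
\end{equation}
Then $\Pi(J)\le L\log_2A+Lu$, and $\Pi(J)<B$ if $J$ misses $I$. Let $n'=\ell n$. Cutting a word of length $Ln'$ into $\ell$ equal blocks and using \eqref{sub} gives
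\begin{equation}\label{blocks}
\sum_{\sigma\in\Wd_{Ln'}}2^{u\nu_J(\sigma)}\le2^{n'\Pi(J)}.
\end{equation}
Hence $\Pi(J')\le\Pi(J)$ for every dyadic $J'\subseteq J$ of order $n'$. Call such a $J'$ \emph{stalled} if
\[
\Pi(J')\ge\max\{B,\ \Pi(J)-s/4\}.
\]

\emph{Step 2: few intervals are stalled.} Call $\sigma\in\Wd_{Ln'}$ \emph{rich} for $J'$ if $\nu_{J'}(\sigma)>L_0n'$. In the sum defining $\Pi(J')$, the words that are not rich contribute at most $A^{Ln'}2^{Ln'}=2^{(B-1)n'}$. If $J'$ is stalled, this is at most half of the sum. Therefore
\begin{equation}\label{rich}
\sum_{\sigma\text{ rich for }J'}2^{u\nu_J(\sigma)}\ge\tfrac12\,2^{n'(\Pi(J)-s/4)},
\end{equation}
where we also used $\nu_J\ge\nu_{J'}$.

If $\sigma$ is rich for $J'$, then $J'$ meets some $K_k(\sigma|t)$ with $L_0n'\le t<Ln'$. Such an interval has length at most $C_12^{-n'}$, so it meets at most $C_1+2$ dyadic intervals of order $n'$. A given word is thus rich for at most $mLn'(C_1+2)$ of them. Sum \eqref{rich} over the stalled $J'\subseteq J$ and compare with \eqref{blocks}. It follows that $J$ contains at most
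\[
2mL(C_1+2)\,n'\,2^{sn'/4}
\]
stalled intervals. It contains none if it misses $I$, and at most $C_22^n\le C_22^{sn'/4}$ intervals $J$ meet $I$. So the union $G_n$ of all stalled intervals of order $n'=\ell n$ satisfies
\[
\Lambda^s(G_n)\le Cn'2^{sn'/2}2^{-sn'}\le C2^{-sn'/4}\le C2^{-n}.
\]

\emph{Step 3: iteration.} Fix an integer $D\ge4Lu/s$. Put $M=\ell^D$ and $E_n=\bigcup_{i=0}^{D-1}G_{\ell^in}$, so that $\Lambda^s(E_n)\le C2^{-n}$. Let $y\notin E_n$, and let $J_i$ be the dyadic interval of order $\ell^in$ containing $y$.

Suppose that $\Pi(J_D)\ge B$. By Step 1, $\Pi(J_i)\ge B$ for all $i\le D$. None of $J_1,\ldots,J_D$ is stalled, so $\Pi(J_{i+1})<\Pi(J_i)-s/4$ for $i<D$. This gives
\[
\Pi(J_D)<L\log_2A+Lu-Ds/4<B,
\]
a contradiction. Hence $\Pi(J_D)<B\le Lu\xi$. By \eqref{pot}, every $\sigma\in\Wd_{LMn}$ has $\nu_{J_D}(\sigma)\le\xi LMn$. Cut an arbitrary admissible word into blocks of length $LMn$ and a shorter remainder. Then \eqref{sub} yields \eqref{few}.
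\end{proof}

The second lemma separates the branching caused by the comparators from that of the switching logic.

\begin{lemma}\label{count}
Let $U=\prod_kU_k$ be a product of intervals, and put $\nu=\sum_k\nu_{U_k}$. Let $\Wd_n(U)$ be the set of words of length $n$ that are $U$-itineraries of some state. Then
\[
\sum_{\sigma\in\Wd_n(U)}2^{-\nu(\sigma)}\le C_v\beta^n,\qquad C_v=\frac{\sum_qv(q)}{\min_qv(q)}.
\]
\end{lemma}
\begin{proof}
Define
\[
Y_n=\sum_{\sigma\in\Wd_n(U)}2^{-\nu(\sigma)}\sum_{q\text{ follows }\sigma}v(q).
\]
Each word of $\Wd_{n+1}(U)$ has the form $\sigma(q,b)$, where $\sigma\in\Wd_n(U)$ and $q$ follows $\sigma$. The increment $j=\nu(\sigma(q,b))-\nu(\sigma)$ depends only on $\sigma$. It is at least the number of $k$ for which $K_k(\sigma)$ meets $U_k$. For every other $k$, the interval $K_k(\sigma)$ lies on one side of $U_k$, so $b_k$ is determined by $\sigma$.

For given $\sigma$ and $q$, at most $2^j$ vectors $b$ therefore occur. By \eqref{branch}, each contributes at most $2^{-\nu(\sigma)-j}\beta v(q)$ to $Y_{n+1}$. Thus $Y_{n+1}\le\beta Y_n$. The claim follows because $Y_0=\sum_qv(q)$ and every word is followed by some $q$.
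\end{proof}

\begin{theorem}\label{tail}
Let Assumption \ref{rate} hold and let $s\in(d,1]$. There are $c,C>0$ and sets $Z_\tau\subseteq\R$, $\tau\ge1$, such that $\Lambda^s(Z_\tau)\le C2^{-c\tau}$ and every $\theta\in(I\setminus Z_\tau)^m$ is $(\tau,\lambda^\tau)$-isolated.
\end{theorem}
\begin{proof}
Since $\beta\lambda^s<1$, we can choose $\xi\in(0,1]$ with $\chi:=2^{m\xi}\beta\lambda^s<1$. Take $L,M,E_n$ from Lemma \ref{sparse}, and define $c_0>0$ by $2^{mM(L+1)c_0}=\chi^{-1/2}$. Given $\tau$, put $r=\lambda^\tau$ and $n=\lceil c_0\tau\rceil$.

Let $\mathcal J$ be the family of dyadic intervals of order $Mn$ that meet $I\setminus E_n$. It has at most $C_22^{Mn}$ members. If $U$ is a product of $m$ members of $\mathcal J$, then \eqref{few} and Lemma \ref{count} give
\[
\card(\Wd_\tau(U))\le C_v\beta^\tau2^{m(\xi\tau+LMn)}.
\]
Let $Z_\tau$ be the union of $E_n$ and the closed $r$-neighborhoods of the following sets:
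\begin{itemize}
\item the endpoints of the members of $\mathcal J$;
\item the intervals $K_k(\sigma)$, for all $k$, all such products $U$, and all $\sigma\in\Wd_\tau(U)$.
\end{itemize}
These neighborhoods form at most $C2^{mM(L+1)n}(2^{m\xi}\beta)^\tau$ intervals, each of length at most $(C_1+2)\lambda^\tau$. Hence
\begin{align*}
\Lambda^s(Z_\tau)&\le C2^{-n}+C2^{mM(L+1)n}\chi^\tau\\
&\le C\big(2^{-c_0\tau}+\chi^{\tau/2}\big).
\end{align*}

Now let $\theta\in(I\setminus Z_\tau)^m$. Each $\theta_k$ lies in some $U_k\in\mathcal J$, and $[\theta_k-r,\theta_k+r]\subseteq U_k$. Any $r$-itinerary $\sigma$ of length $\tau$ of a state $x$ therefore belongs to $\Wd_\tau(U)$ for $U=\prod_kU_k$. The value $g_k(F_\sigma(x))$ lies in $K_k(\sigma)$, whose distance from $\theta_k$ exceeds $r$. This is \eqref{margin}.
\end{proof}

\subsection{Main Result}
We can now state the main theorem of the paper.

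\begin{theorem}\label{main}
Let Assumptions \ref{iss} and \ref{sg} hold. If $m\ge1$, let Assumption \ref{rate} hold as well. Then there is a set $Z\subseteq\R$, empty for $m=0$ and otherwise satisfying
\[
\dim Z\le d=\frac{\ln\beta}{\ln(1/\lambda)}<1,
\]
such that the following statements hold.
\begin{enumerate}
\item Every $\theta\in(I\setminus Z)^m$ is isolated. For every isolated $\theta$ and every $\hat\varepsilon>0$, there are local symbolic models whose network is an $\hat\varepsilon$-abstraction of $T(\Sigma_\theta)$.
\item If all sets $\X_{0_i}\cap\X_{s_i}$ and $\X_{0_i}\setminus\X_{s_i}$ are finite unions of boxes, then for almost every $\theta\in I^m$ the initial sets of these models can be uniform grids.
\item If $m\ge1$, there is a constant $C$ with this property. For every $\zeta\in(0,1/2)$ there are $\tau\le C\ln(1/\zeta)$ and $r\ge\zeta^C$ such that, for all $\theta\in I^m$ outside a set of measure at most $\zeta$, the models can have horizon $\tau$ and accuracy $\min\{\hat\varepsilon,r/L_g\}$.
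\end{enumerate}
\end{theorem}
\begin{proof}
For isolated $\theta$, and in particular for $m=0$, the models exist by Lemma \ref{param}, Lemma \ref{sample}, and Theorem \ref{comp}.

Let $m\ge1$. For $s\in(d,1]$, let $Z^s$ be the set of points lying in infinitely many of the sets $Z_\tau$ of Theorem \ref{tail}. Since $\sum_\tau\Lambda^s(Z_\tau)<\infty$, we have $\Lambda^s(Z^s)=0$. A non-isolated $\theta\in I^m$ has a coordinate in $Z_\tau$ for every $\tau$, and hence has a coordinate in $Z^s$.

Take $s_l\downarrow d$, and let $Z$ be the set of points lying in infinitely many $Z^{s_l}$. By the same pigeonhole argument, every non-isolated $\theta\in I^m$ has a coordinate in $Z$. For each $l_0$ we have $Z\subseteq\bigcup_{l\ge l_0}Z^{s_l}$, so $\dim Z\le s_{l_0}$. Thus $\dim Z\le d$, which proves statement 1.

Since $d<1$, the set $Z$ is null, and statement 2 follows from Lemma \ref{sample}. For statement 3, apply Theorem \ref{tail} with $s=1$. The vectors in $I^m$ with a coordinate in $Z_\tau$ have measure at most $m|I|^{m-1}C2^{-c\tau}$. Take the least $\tau\ge1$ that makes this bound at most $\zeta$, and put $r=\lambda^\tau$.
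\end{proof}

By Remark \ref{old}, the case $m=0$ covers the networks of \cite{source}, including those with nonlinear gains. For $m\ge1$, the set $Z$ lies on the real line, so the theorem also applies when the thresholds are tied together. For example, quantizers with thresholds $\theta_k=y+c_k$ are covered for all offsets $y$ outside a set of dimension at most $d$.

\begin{remark}
The constants in Theorem \ref{main} depend on the network, and in particular on $N$. The parameters $\eta_i$ and $\phi$ come from the local inequalities \eqref{p1}--\eqref{p2}, but isolation and faithfulness are properties of the whole network. We give no bound on the grid size needed in statement 2. As in \cite{source}, opacity itself is checked on the interconnection of the local models.
\end{remark}

\subsection{Sharpness}
We use three facts from geometric measure theory \cite[Chs. 4, 8, 9]{mattila}.
\begin{itemize}
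\item If two contracting similarities with ratios $r_0,r_1$ map a compact interval onto disjoint subintervals, then their attractor has the dimension $s$ given by $r_0^s+r_1^s=1$.
\item For compact $S$, one has $\dim S^n\ge n\dim S$.
\item For compact $S\subseteq\R^n$ and almost every unit vector $c$, the projection $c^\top S$ has dimension $\min\{1,\dim S\}$, and it has positive measure if $\dim S>1$.
\end{itemize}

\begin{theorem}\label{sharp}
Let $N_f,k_d\ge1$ and $\lambda\in(0,1)$. Let $\beta_0>1$ solve $\beta_0^{k_d-1}(\beta_0-1)=1$, and put $\beta=\beta_0^{N_f}$. There is a network of affine subsystems with one linear comparator that satisfies Assumptions \ref{iss} and \ref{sg} and inequality \eqref{contr}. In it, $N_f$ subsystems switch freely between two modes with dwell time $k_d$, and the branching rate is $\beta$. Let $\Theta$ be the set of $\theta$ for which there is no $\hat\varepsilon$-InitSOP simulation relation with $\hat\varepsilon<1/2$ from $T(\Sigma_\theta)$ to any finite system. The network can be chosen so that:
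\begin{enumerate}
\item if $\lambda\beta<1$, then $\dim\Theta=\ln\beta/\ln(1/\lambda)$;
\item if $\lambda\beta>1$, then $\Theta$ contains a set of positive measure;
\item if $N_f=1$ and $\lambda\beta\ge1$, then $\Theta$ contains all but countably many points of $[0,\lambda^{k_d}]$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $i\le N_f$, let $\Sigma_i$ have state $(x_i,y_i)\in[0,1]^2$, modes $p_i\in\{0,1\}$, output $y_i$, and dynamics
\[
x_i^+=\lambda x_i+(1-\lambda)p_i,\qquad y_i^+=p_i.
\]
One more subsystem has a single logical state, state and output $y\in[0,1]$, and dynamics $y^+=b$. The comparator tests $g=\sum_ic_ix_i$, with $c$ chosen below. There are no analog links. All continuous states are initial, and those with all coordinates at most $1/2$ are secret. The stated hypotheses hold with $V_i$ the distance between the two states and $\kappa_i=\lambda$.

Let $z^0$ be the secret initial state in which all coordinates, modes, and counters are zero. Let $G$ be the set of values of $x_1$ reachable from $z^0$. Each subsystem can wait at zero in mode $0$, so the set of reachable vectors $[x_1;\ldots;x_{N_f}]$ is $G^{N_f}$. Let $\Gamma$ be the closure of $c^\top G^{N_f}$. It does not depend on $\theta$.

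\emph{Step 1: $\Gamma\setminus\Theta$ is countable.} Let $\mathcal L_\theta$ be the set of output words of the runs from $z^0$. Their letters are binary vectors. If $\theta\notin\Theta$, then $z^0$ is related to a state $\hat z^0$ of a finite system, with $\hat\varepsilon<1/2$. By conditions 2 and 3 of Definition \ref{rel}, rounding the outputs of the runs from $\hat z^0$ gives exactly $\mathcal L_\theta$. So $\mathcal L_\theta$ is one of countably many regular languages.

Now let $\theta<\theta'<\theta''$ lie in $\Gamma$. Some run from $z^0$ has $\theta<g<\theta''$ at some time $t$. The outputs up to time $t+1$ display the modes that determine this value of $g$, and they also display the comparator output at time $t$. Hence $\mathcal L_\theta\ne\mathcal L_{\theta''}$. Each language thus arises from at most two points of $\Gamma$, which proves the claim.

\emph{Step 2: the reachable set.} Put $\psi_0(x)=\lambda x$ and $\psi_1(x)=\lambda^{k_d}(1-x)$, and let $S$ be the attractor of these two maps. Let $G_0\subseteq G$ be the set of values of $x_1$ reached just after at least $k_d$ consecutive steps in mode $0$. Let $G_1$ be the set of values of $1-x_1$ reached just after at least $k_d$ consecutive steps in mode $1$. Both sets are nonempty.

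Staying in the current mode for one step shows that $\psi_0$ maps each of $G_0,G_1$ into itself. Switching and then waiting $k_d$ steps shows that $\psi_1$ maps each into the other. So the image of $[0,1]$ under any composition of $l$ of these maps meets $G_0$. These images cover $S$ and have length at most $\lambda^l$. Hence $S$ lies in the closure of $G$, and $c^\top S^{N_f}\subseteq\Gamma$.

\emph{Step 3: conclusion.} The images of $J=[0,\lambda^{k_d}]$ are
\[
\psi_0(J)=\lambda^{k_d}[0,\lambda],\qquad\psi_1(J)=\lambda^{k_d}[1-\lambda^{k_d},1].
\]
They cover $J$ if $\lambda+\lambda^{k_d}\ge1$ and are disjoint otherwise. Since $\beta_0^{-1}+\beta_0^{-k_d}=1$, the first case occurs exactly when $\lambda\beta_0\ge1$. Then $S=J$, and the choice $g=x_1$ gives statements 2 and 3.

If $\lambda\beta_0<1$, then $\dim S=\ln\beta_0/\ln(1/\lambda)$, so $\dim S^{N_f}\ge\ln\beta/\ln(1/\lambda)$. Choose $c$ by the projection theorem. Steps 1 and 2 give statement 2 and the lower bound in statement 1. The upper bound follows from Theorem \ref{main}, since thresholds outside $I$ are isolated.
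\end{proof}

This is a worst-case statement. A particular network may have isolated thresholds even if $\lambda\beta\ge1$, and Theorem \ref{comp} then still applies.

\section{Case Study}
We add relays to the ring studied in \cite{source}. Consider $N\ge3$ subsystems with $\X_i=\X_{0_i}=(0,0.6)$ and
\[
x_i^+=a_{p_i}x_i+0.05\,x_{i-1}+c_{p_i}+0.3\,b_{i-1}.
\]
Indices are cyclic, and $b_i=1$ if and only if $x_i\ge\theta_i$. The two modes have $(a_1,c_1)=(0.05,0.1)$ and $(a_2,c_2)=(0.1,0.15)$. The intruder observes $x_N$, and a state is secret when $x_1\le0.3$. The update is discontinuous in $x_{i-1}$ whenever $\theta_{i-1}\in(0,0.6)$, so the results of \cite{source} do not apply.

Assumption \ref{iss} holds with $V_i=|x_i-x_i'|$, $\kappa_i=0.1$, $\rho_i=0.05\,\mathcal I_d$, and all other comparison functions equal to $\mathcal I_d$. The analog gains are $\mathcal I_d/18$, and Proposition \ref{linear} gives $\lambda=0.15$. If the modes alternate, as in \cite{source}, then $\beta=1$ and Theorem \ref{main} applies for every $N$. If $N=10$ and all subsystems switch freely, then \eqref{kd} holds for $k_d\ge10$.

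Next, take free switching with any dwell time and any $N\ge3$. Let all thresholds equal $0.28$, or let all equal $0.32$. After one step, $x_i$ lies in $(0.1,0.24)$ if $b_{i-1}=0$ and in $(0.4,0.54)$ if $b_{i-1}=1$. So both threshold vectors are $(1,0.04)$-isolated. Moreover $b_i(t+1)=b_{i-1}(t)$, so every bit pattern circulates forever and the network is not incrementally stable.

The values $e=\varepsilon_i=0.0125$ and $\eta_i=\phi=0.01$ satisfy \eqref{p1}--\eqref{p2}. For $\tau=1$, a proxy only has to share the initial bits and the secrecy status, so the grids $\{0.01,\ldots,0.59\}$ are faithful. By Theorem \ref{comp}, local models with $59$ points per logical state form a $0.0125$-abstraction.

The two threshold values behave differently. For $0.32$, replacing a secret value of $x_1(0)$ by $0.31$ and keeping the modes changes no bit. The change reaches $x_N$ no earlier than time $N-1$, so the network is $(0.31\cdot0.15^{N-1})$-opaque. For $0.28$, a secret state with $x_1(0)<0.28$ gives $x_N(N-1)<0.24$, whereas every non-secret state gives $x_N(N-1)>0.4$. The network is then not $0.16$-opaque, however long the ring is.

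By Proposition \ref{transfer}, the symbolic network is $0.032$-opaque in the first case and is not $0.135$-opaque in the second. The finite models thus detect the leak created by the relays.

\begin{thebibliography}{99}
\bibitem{mazare} L. Mazar\'e, ``Using unification for opacity properties,'' in \emph{Workshop on Issues in the Theory of Security}, 2004.
\bibitem{lafortune} S. Lafortune, F. Lin, and C. N. Hadjicostis, ``On the history of diagnosability and opacity in discrete event systems,'' \emph{Annual Reviews in Control}, vol. 45, 2018.
\bibitem{yin} X. Yin, M. Zamani, and S. Liu, ``On approximate opacity of cyber-physical systems,'' \emph{IEEE Trans. Automatic Control}, vol. 66, 2021. arXiv:1902.09411.
\bibitem{source} S. Liu, A. Swikir, and M. Zamani, ``Compositional verification of initial-state opacity for switched systems,'' arXiv:2109.12024.
\bibitem{long} S. Liu, A. Swikir, and M. Zamani, ``Verification of initial-state opacity for switched systems: A compositional approach,'' arXiv:2006.16661.
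\bibitem{liuzamani} S. Liu and M. Zamani, ``Compositional synthesis of opacity-preserving finite abstractions for interconnected systems,'' arXiv:2004.00131.
\bibitem{swikir} A. Swikir and M. Zamani, ``Compositional synthesis of symbolic models for networks of switched systems,'' arXiv:1905.12808.
\bibitem{infinite} S. Liu, N. Noroozi, and M. Zamani, ``Symbolic models for infinite networks of control systems: A compositional approach,'' arXiv:2102.03327.
\bibitem{stochastic} S. Liu, X. Yin, D. V. Dimarogonas, and M. Zamani, ``On approximate opacity of stochastic control systems,'' \emph{IEEE Trans. Automatic Control}, vol. 70, 2025.
\bibitem{barrier} S. Liu and M. Zamani, ``Verification of approximate opacity via barrier certificates,'' arXiv:2109.10993.
\bibitem{gol} E. Aydin Gol, X. Ding, M. Lazar, and C. Belta, ``Finite bisimulations for switched linear systems,'' \emph{IEEE Trans. Automatic Control}, vol. 59, 2014.
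\bibitem{npr} A. Nogueira, B. Pires, and R. A. Rosales, ``Piecewise contractions defined by iterated function systems,'' arXiv:1408.1663.
\bibitem{gaivao} J. P. Gaiv\~ao, ``Hausdorff dimension of the exceptional set of interval piecewise affine contractions,'' arXiv:2211.14140.
\bibitem{gp} J. P. Gaiv\~ao and B. Pires, ``Multi-dimensional piecewise contractions are asymptotically periodic,'' arXiv:2405.08444.
\bibitem{jl} S. Jain and C. Liverani, ``Piecewise contractions,'' arXiv:2404.02371.
\bibitem{rabin} M. O. Rabin, ``Probabilistic automata,'' \emph{Information and Control}, vol. 6, 1963.
\bibitem{lw} E. Lindenstrauss and B. Weiss, ``Mean topological dimension,'' \emph{Israel J. Mathematics}, vol. 115, 2000.
\bibitem{tao} T. Tao, ``The logarithmically averaged Chowla and Elliott conjectures for two-point correlations,'' \emph{Forum of Mathematics, Pi}, vol. 4, 2016.
\bibitem{gpt} A. Girard, G. Pola, and P. Tabuada, ``Approximately bisimilar symbolic models for incrementally stable switched systems,'' \emph{IEEE Trans. Automatic Control}, vol. 55, 2010.
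\bibitem{drw} S. N. Dashkovskiy, B. S. R\"uffer, and F. R. Wirth, ``Small gain theorems for large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J. Control and Optimization}, vol. 48, 2010.
\bibitem{mattila} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\end{thebibliography}
\end{document}
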